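\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Is There a Shorter Proof? Pathwise Date-Stamping\\ of Explosive Episodes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Recursive Dickey--Fuller statistics are a standard tool for dating speculative episodes, and
\citet{SW} recently developed their limit theory under persistent stochastic volatility. This
paper gives a short, self-contained derivation. One probabilistic step places the innovations on
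a Brownian path. The rest is deterministic and follows from a telescoping identity and two
geometric sums. We recover in full, under weaker assumptions, the null limits of both SV-ADF
statistics, the absence of false alarms, and the consistency of the origination date. The
companion theorem on the collapse date turns out to be false as stated: its exclusion band is too
short, and the $t$-statistic after the bubble has order $n^{\alpha/2}$ rather than
$n^{\alpha-1/2}$. We prove both failures and establish a corrected theorem by the same argument.
\end{abstract}

\section{Introduction}

The rise in the share prices of AI-related firms has revived interest in deciding when a bubble
begins and when it ends. The usual procedure fits an autoregression to an expanding sample and
records when a right-tailed unit root statistic crosses a threshold. It is justified by showing
that the statistic is bounded before an explosive episode, large during it, and smaller again
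afterwards.

\citet{PWY} introduced the procedure (PWY), and \citet{PY} studied its consistency using the
mildly explosive asymptotics of \citet{PM}. \citet{PSY} treated several bubbles, \citet{HLST}
allowed nonstationary volatility, and \citet{Kur} studied detection delays; \citet{Skr} surveys
the area. \citet{SW}, henceforth SW, allow persistent stochastic volatility and do not reset the
price when the bubble ends. Their theory consists of a null limit for the recursive SV-ADF
statistics (their Theorem~3.1) and the dating results built on it, which concern false alarms
(Theorem~4.1), origination (Theorem~4.3) and collapse (Theorem~4.4).

A drawback of this literature is the length of its proofs. Under the null, the shortest argument
we know combines a telescoping identity with an invariance principle and the continuous mapping
theorem; see \citet{Phi} and, for recursive statistics, \citet{Ste}. Under the alternative,
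\citet{PY}, \citet{PSY} and SW expand the sample mean, the sample variance, the cross moment with
the innovations and the residual variance separately in each regime. These expansions hold at
fixed sample fractions inside a regime, whereas the threshold crossings occur at its ends.

\subsection{Our Contributions}

First, we prove SW's Theorem~3.1 in full, and uniformly over the recursion, without an invariance
principle or any theorem on convergence to stochastic integrals. The innovations are
conditionally Gaussian, so their partial sums are exactly a Brownian motion read at random times.
It is then enough that Brownian paths are continuous.

Second, we replace the regime-by-regime expansions by one formula, \eqref{eq:trajectory}, which
follows the coefficient statistic from take-off to the end of the sample. No cross moment with
the innovations has to be estimated. SW's Theorems~4.1 and~4.3 then take a few lines, for both
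statistics and under their conditions on the thresholds.

Finally, the same calculation shows that neither part of SW's Theorem~4.4 holds as stated. With
their recommended thresholds, for instance, the estimated collapse date converges to the
\emph{origination} date. We prove consistency after lengthening the exclusion band and correcting
one exponent.

The ingredients are classical. The telescoping identity is the one used by \citet{Phi} and
\citet{Ste}. Its pathwise reading is due to \citet{Fol} and is applied to recursive unit root
limits by \citet{KV}. The embedding is the Gaussian case of the construction of \citet{Sko},
which \citet{PP} used for integrated time series. Dividing an explosive series by its growth
factor goes back at least to \citet{And}. The saving comes from combining these devices, and
above all from using the identity under the alternative as well as under the null.

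Section~\ref{sec:null} treats the unit root null, Section~\ref{sec:dating} treats date-stamping,
and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix. From probability
theory they use the strong Markov property, Doob's maximal inequality and the formula
$2\int_0^rW\,dW=W(r)^2-r$.

\subsection{Mathematical Notations}

Limits are taken as $n\to\infty$, and dependence on $n$ is usually suppressed. Convergence in
probability and in distribution are written $\pto$ and $\Rightarrow$. We write $p\sim q$ if
$p/q\to1$, and $p\ll q$ if $p/q\to0$ with $p,q$ positive. For thresholds that vary along the
recursion, $\ll$ is meant uniformly. Also $\Delta X_t=X_t-X_{t-1}$ and $z^+=\max(z,0)$, and $W$
is a standard Brownian motion.

\section{Unit Root Limits under Stochastic Volatility}\label{sec:null}

Under the null hypothesis $H_0$, the data satisfy $\Delta X_t=u_t=\sigma_t\varepsilon_t$ for
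$t=1,\dots,n$. The following conditions are in force throughout the paper.

\begin{assumption}\label{ass:gauss}
Each $\varepsilon_t$ is $\mathcal N(0,1)$ and independent of
$(X_0,\sigma_1,\dots,\sigma_t,\varepsilon_1,\dots,\varepsilon_{t-1})$.
\end{assumption}

\begin{assumption}\label{ass:scale}
There are constants $m_n>0$ such that $X_0=o_p(\sqrt{nm_n})$ and
\[
\frac1{nm_n}\sum_{t\le nr}\sigma_t^2\pto r\qquad\text{for each } r\in(0,1].
\]
\end{assumption}

Assumption~\ref{ass:gauss} covers volatility independent of the shocks, which SW's proofs
presuppose, and also GARCH volatility. SW put $m_{n,k}=k^{-1}\sum_{t\le k}\mathbb E\sigma_t^2$.
For $k=\lfloor nr\rfloor$, their Assumptions~1 and~2 give
$(km_{n,k})^{-1}\sum_{t\le k}\sigma_t^2\pto1$ and $m_{n,k}/m_{n,n}\to1$. Together with their
initial condition, this is Assumption~\ref{ass:scale} with $m_n=m_{n,n}$. We need neither their
$o(n^{-1/2})$ rate nor any moment of $\sigma_t$.

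Fix $r_0\in(0,1)$ and let $\tau_0=\lfloor nr_0\rfloor\le k\le n$. With
$\bar X_k=k^{-1}\sum_{t=0}^{k-1}X_t$, define
\[
D_k=\sum_{t=1}^k(X_{t-1}-\bar X_k)^2,\qquad
N_k=\sum_{t=1}^k(X_{t-1}-\bar X_k)\Delta X_t,\qquad
Q_k=\sum_{t=1}^k(\Delta X_t)^2 .
\]
Regressing $X_t$ on a constant and $X_{t-1}$ gives the slope $1+N_k/D_k$. The coefficient and
$t$-type SV-ADF statistics are therefore
\begin{equation}\label{eq:stats}
A_k=\frac{kN_k}{D_k},\qquad T_k=\frac{N_k}{\widehat\sigma_k\sqrt{D_k}} .
\end{equation}
Unless we say otherwise, the variance estimator is
\begin{equation}\label{eq:var}
k\widehat\sigma_k^2=Q_k-\frac{N_k^2}{D_k}-\theta\,\frac{(X_k-X_0)^2}{k},\qquad\theta\in\{0,1\}.
\end{equation}
The choice $\theta=0$ is the residual variance in SW's appendix, and $\theta=1$ is the usual
least squares one. Summing $y_t^2-y_{t-1}^2=2y_{t-1}\Delta y_t+(\Delta y_t)^2$ with
$y_t=X_t-\bar X_k$ gives, for any data whatever,
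\begin{equation}\label{eq:identity}
2N_k=(X_k-\bar X_k)^2-(X_0-\bar X_k)^2-Q_k .
\end{equation}

The statistics are scale invariant. In the lemmas and proofs we divide the data by $\sqrt{nm_n}$,
and so take $nm_n=1$.

\begin{lemma}\label{lem:embed}
Let $U_k=X_0+\sum_{t\le k}u_t$ and $R_k=\sum_{t\le k}u_t^2$. The samples of all sizes $n$ can be
constructed, each with its given law, on a space carrying one Brownian motion $W$, so that
\begin{equation}\label{eq:embed}
\max_{0\le k\le n}\bigl(|U_k-W(k/n)|+|R_k-k/n|\bigr)\pto0 .
\end{equation}
\end{lemma}

Every subsequence has a further subsequence along which \eqref{eq:embed} holds almost surely. To
prove a convergence in probability, it therefore suffices to argue on one \emph{regular path}. By
this we mean an outcome for which \eqref{eq:embed} holds as an ordinary limit (along the
subsequence) and $W$ is continuous and not constant on $[0,r_0]$. On such a path, $o(\cdot)$ and
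$O(\cdot)$ have their deterministic meanings, with constants that may depend on the path.

\begin{theorem}\label{thm:null}
Let $\bar W_r=r^{-1}\int_0^rW(s)\,ds$, and put
\[
J(r)=\int_0^r(W(s)-\bar W_r)^2\,ds,\qquad K(r)=\int_0^r(W(s)-\bar W_r)\,dW(s).
\]
Under $H_0$,
\begin{equation}\label{eq:null}
\bigl(A_{\lfloor nr\rfloor},\,T_{\lfloor nr\rfloor}\bigr)\ \Rightarrow\
\left(\frac{rK(r)}{J(r)},\ \frac{K(r)}{\sqrt{J(r)}}\right).
\end{equation}
On the space of Lemma~\ref{lem:embed}, the convergence holds in probability, uniformly in
$r\in[r_0,1]$. For fixed $r$, \eqref{eq:null} also holds with any variance estimator such that
$\widehat\sigma^2_{\lfloor nr\rfloor}/m_n\pto1$.
\end{theorem}

\noindent\textbf{Remark 1.} The last sentence is SW's Theorem~3.1, its hypothesis being their
Assumption~3. As in their proof, the null process has no drift and no lagged differences, either
of which would in general change the limit. Their proof also fits no lags. We show in
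Appendix~\ref{app:null} that fitting a bounded, possibly data-dependent, number of lags leaves
the limit at each $r$ unchanged.

\section{Date-Stamping an Explosive Episode}\label{sec:dating}

Let $\tau_e=\lfloor nr_e\rfloor$ and $\tau_f=\lfloor nr_f\rfloor$, where $r_0<r_e<r_f\le1$. The
bubble model of SW is
\begin{equation}\label{eq:model}
\Delta X_t=hX_{t-1}\one\{\tau_e\le t\le\tau_f\}+u_t,\qquad h=cn^{-\alpha},\quad c>0,\quad
\alpha\in(0,1).
\end{equation}
Let $S$ stand for $A$ or $T$. Given deterministic thresholds $b_k,b'_k$ and an exclusion band of
$d$ observations, the estimated dates are
\begin{equation}\label{eq:rules}
\widehat\tau_e=\min\{k\ge\tau_0:S_k>b_k\},\qquad
\widehat\tau_f=\min\{k\ge\widehat\tau_e+d:S_k<b'_k\}.
\end{equation}
When there is no crossing we set $\widehat\tau_e=\infty$ and $\widehat\tau_f=n$, respectively.
Write $\widehat r_e=\widehat\tau_e/n$ and $\widehat r_f=\widehat\tau_f/n$. SW take
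$d=\lfloor\log n\rfloor$.

\begin{theorem}\label{thm:false}
Under $H_0$, if $b\gg1$, then $\Prob(\widehat\tau_e\le n)\to0$.
\end{theorem}

To describe the statistics under \eqref{eq:model}, put
\[
g_k=(1+h)^{(\min(k,\tau_f)-\tau_e+1)^+},\qquad x_k=W(r_e)\,g_k,\qquad
\ell_k=(k-\tau_f)^+,\qquad a_k=\ell_k/k .
\]
Thus $g_k$ is the growth accumulated by time $k$, and $a_k$ is the share of the current sample
that comes after the bubble. Let $\kappa$ be the first $k$ with $g_k\ge n$, so that
\[
\kappa-\tau_e\sim c^{-1}n^\alpha\log n=o(n).
\]
From now on a regular path must also satisfy $W(r_e)\ne0$, which holds almost surely.

\begin{lemma}\label{lem:path}
Under \eqref{eq:model}, on a regular path, $X_k\sim x_k$ uniformly for $\tau_e-1\le k\le n$.
Along any sequence $k=k_n\le n$ with $g_k\to\infty$,
\begin{align}
\sqrt{Q_k}&=|x_k|\sqrt{h/2}\,(1+o(1))+O(1),\label{eq:Q}\\
2N_k&=x_k^2\,(1-2a_k+o(1)),\label{eq:N}\\
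D_k&\sim nJ(r_e)+x_k^2\Bigl(\frac1{2h}+\ell_k(1-a_k)\Bigr).\label{eq:D}
\end{align}
\end{lemma}

Dividing \eqref{eq:N} by \eqref{eq:D} gives
\begin{equation}\label{eq:trajectory}
A_k=\frac{k\,(1-2a_k+o(1))}{2nJ(r_e)/x_k^2+1/h+2\ell_k(1-a_k)} .
\end{equation}
The three terms of the denominator come from the observations before, during and after the
bubble, and each dominates in turn.

\begin{lemma}\label{lem:orders}
Under \eqref{eq:model}, on a regular path:
\begin{enumerate}
\item Uniformly for $\kappa\le k\le\tau_f$, we have $A_k\sim hk$ and
$T_k\ge(1+o(1))\,k\sqrt{h/2}$.
\item For fixed $r\in(r_f,1]$,
\[
A_{\lfloor nr\rfloor}\to\frac{r(2r_f-r)}{2r_f(r-r_f)},\qquad
\frac{T_{\lfloor nr\rfloor}}{n^{\alpha/2}}\to\frac{2r_f-r}{\sqrt{2c\,r_f(r-r_f)}} .
\]
\end{enumerate}
\end{lemma}

So $S$ has order at least $\Lambda_n$ during the bubble and at most $\lambda_n$ after it, where
\[
(\lambda_n,\Lambda_n)=(1,\ n^{1-\alpha})\ \text{ for }S=A,\qquad
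(\lambda_n,\Lambda_n)=(n^{\alpha/2},\ n^{1-\alpha/2})\ \text{ for }S=T .
\]

\begin{theorem}\label{thm:orig}
Under \eqref{eq:model}, if $1\ll b\ll\Lambda_n$, then
$\Prob(\tau_e\le\widehat\tau_e\le\kappa)\to1$. In particular, $\widehat r_e\pto r_e$.
\end{theorem}

\begin{theorem}\label{thm:collapse}
Under \eqref{eq:model}, if $1\ll b\ll\Lambda_n$, $\lambda_n\ll b'\ll\Lambda_n$ and
$n^\alpha\log n\ll d\ll n$, then $\widehat r_f\pto r_f$.
\end{theorem}

\noindent\textbf{Remark 2.} Theorems~\ref{thm:false} and~\ref{thm:orig} are SW's Theorems~4.1
and~4.3, with a bound on the detection delay added. In Theorem~\ref{thm:collapse}, the band
$d=\lfloor n/\log n\rfloor$ is admissible for every $c$ and $\alpha$. With logarithmic
thresholds, the coefficient rule thus still requires no knowledge of the parameters. SW condition
on the event $\widehat r_e>r_0$; this changes nothing, since its probability tends to one.

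\subsection{Threshold and Band Selection}

SW's Theorem~4.4 differs from Theorem~\ref{thm:collapse} in two places. It takes
$d=\lfloor\log n\rfloor$, and for $S=T$ it has $n^{\alpha-1/2}$ in place of $n^{\alpha/2}$.
Neither can be retained.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:model}.
\begin{enumerate}
\item Let $S=A$, $d=\lfloor\log n\rfloor$ and $1\ll b,b'\ll n^{1-\alpha}$. Then
\[
\widehat r_f\pto r_e\ \text{ if }\ \liminf_n\frac{\min_kb'_k}{\max_kb_k}>1,\qquad
\widehat r_f\pto r_f\ \text{ if }\ \limsup_n\frac{\max_kb'_k}{\min_kb_k}<1 .
\]
\item Let $S=T$, $r_f<1$ and $\max_kb'_k=O(n^{\alpha/2})$. Then $\widehat r_f$ is inconsistent
for $r_f$, whatever $b$ and $d$ are.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 3.} SW recommend $b_k=(\log k)/10$ and $b'_k=(\log k)/2$. These meet
their growth conditions, yet give $\widehat r_f\pto r_e$. The statistic moves on the time scale
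$n^\alpha$, so it has not reached the higher threshold when a band of length $\log n$ expires.
This finding concerns the rule \eqref{eq:rules}. SW's empirical work adds persistence filters,
and we make no claim about the dates reported there.

\medskip
\noindent\textbf{Remark 4.} The threshold $b'=n^{\alpha/2}$ meets SW's condition for the
$t$-statistic for every $\alpha$, and it fails by part~2. The discrepancy arises in their
Appendix~A.5, where the residual omits the term $h\bar X_k\one\{\tau_e\le t\le\tau_f\}$. This
leads to a residual variance of order $n^{-2\alpha}x_k^2$, whereas
$\widehat\sigma_k^2\le Q_k/k=O(n^{-1-\alpha}x_k^2)$.

\section{Conclusion}\label{sec:conclusion}

The volatility process affects the recursive statistics, to first order, only through
\eqref{eq:embed}. Given that approximation, the identity \eqref{eq:identity} yields the null
limit at once, and two geometric sums yield the behavior under a bubble. This proves the results
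of SW on the null distribution, false alarms and origination, and it corrects their result on
collapse. For the logarithmic band, we have not treated asymptotically equal thresholds for the
coefficient statistic, or thresholds $b'\gg n^{\alpha/2}$ for the $t$-statistic.

\appendix
\numberwithin{equation}{section}
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:embed}}

Let $V_k=\sum_{t\le k}\sigma_t^2$. Since $V_k$ is nondecreasing, Assumption~\ref{ass:scale} on a
fine grid of values of $r$ gives $\max_k|V_k-k/n|\pto0$. In particular,
$\max_t\sigma_t^2\pto0$.

Take $W$ together with independent auxiliary randomness, regarded as known at time zero. Use the
latter to draw $X_0$, and then to draw each $\sigma_t$ from its conditional law given
$(X_0,\sigma_j,\varepsilon_j:j<t)$. After drawing $\sigma_t$, set
\[
\varepsilon_t=\bigl(W(V_t)-W(V_{t-1})\bigr)/\sigma_t ,
\]
or use an auxiliary normal variable if $\sigma_t=0$. By induction, $V_{t-1}$ is a stopping time
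at which $\sigma_t$ and all earlier draws are known. The strong Markov property makes
$\varepsilon_t$ standard normal and independent of them, so the sample has the required law. Now
$U_k=X_0+W(V_k)$, and uniform continuity of $W$ on $[0,2]$ gives the claim for $U$.

Next, $R_k-V_k=\sum_{t\le k}\sigma_t^2(\varepsilon_t^2-1)$. Fix $\eta>0$ and keep only the terms
with $\sum_{j\le t}\sigma_j^4\le\eta^3$. They form a martingale of variance at most $2\eta^3$, so
Doob's inequality gives
\[
\Prob\Bigl(\max_k|R_k-V_k|>\eta\Bigr)\le2\eta+\Prob\Bigl(\sum_{t\le n}\sigma_t^4>\eta^3\Bigr).
\]
Since $\sum_t\sigma_t^4\le V_n\max_t\sigma_t^2\pto0$ and $\eta$ is arbitrary, the claim for $R$
follows. \qed

\subsection{Proof of Theorem~\ref{thm:null}}\label{app:null}

Under $H_0$ we have $X=U$ and $Q=R$. Work on a regular path and let $k=\lfloor nr\rfloor$. By
\eqref{eq:embed} and convergence of Riemann sums, uniformly in $r\in[r_0,1]$,
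\[
X_0\to0,\qquad X_k\to W(r),\qquad Q_k\to r,\qquad\bar X_k\to\bar W_r,\qquad D_k/n\to J(r).
\]
Here $J(r)=\min_z\int_0^r(W-z)^2\ge J(r_0)>0$. By \eqref{eq:identity},
\[
2N_k\to W(r)^2-r-2\bar W_rW(r)=2K(r).
\]
By \eqref{eq:var}, $k\widehat\sigma_k^2=Q_k+O(1/n)$, so $n\widehat\sigma_k^2\to1$. Substituting
these limits into
\[
A_k=\frac{(k/n)N_k}{D_k/n},\qquad T_k=\frac{N_k}{\sqrt{n\widehat\sigma_k^2}\,\sqrt{D_k/n}}
\]
proves \eqref{eq:null}, uniformly in $r$. For any other estimator, $n\widehat\sigma_k^2\pto1$ is
the hypothesis, and the same substitution applies. \qed

\medskip
\noindent\emph{Fitted lags (Remark 1; not used elsewhere).} Fix $r$ and $L$. Let $Z$ have as
columns the demeaned vectors $(u_{t-j})_{t\le k}$ for $1\le j\le L$, where $u_t=0$ for $t\le0$,
and let $y=(X_{t-1}-\bar X_k)_{t\le k}$. For $j\ge1$, the conditional variances of the terms of
$\sum_tu_tu_{t-j}$ add up to at most $R_n\max_t\sigma_t^2\pto0$. Its partial sums are therefore
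uniformly $o_p(1)$, by the truncation used above. Hence $Z'Z\pto rI$ and $Z'u\pto0$. Writing
$X_{t-1}=X_{t-j-1}+u_{t-j}+\dots+u_{t-1}$ shows that each entry of $Z'y$ is $N_k+O_p(1)=O_p(1)$.
Projecting out $Z$ thus changes $N_k$ by $y'Z(Z'Z)^{-1}Z'u=o_p(1)$ and $D_k$ by
$y'Z(Z'Z)^{-1}Z'y=O_p(1)$, which leaves the limits unchanged. This holds simultaneously for
finitely many $L$, and so for any data-dependent choice among them.

\subsection{Proof of Lemma~\ref{lem:path}}

Let $e=\tau_e-1$. The model says that $X_t/g_t=X_{t-1}/g_{t-1}+u_t/g_t$, with $X_e=U_e$ and
$g_e=1$. Summation by parts gives, for $k\ge e$,
\[
\frac{X_k}{g_k}=\sum_{t=e}^{k-1}\Bigl(\frac1{g_t}-\frac1{g_{t+1}}\Bigr)U_t+\frac{U_k}{g_k}.
\]
This is a weighted average of the bounded numbers $U_t$. The indices $t\ge\kappa$ carry total
weight at most $1/g_\kappa\le1/n$. On the remaining indices, $U_t\to W(r_e)$ uniformly, because
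$\kappa-e=o(n)$. Hence $X_k\sim x_k$ uniformly in $k\ge e$.

Now let $g_k\to\infty$ and drop the subscript $k$. For $p=1,2$,
\[
\sum_{t=e}^{k-1}g_t^p=\frac{g^p-1}{(1+h)^p-1}+\ell g^p\sim g^p\Bigl(\frac1{ph}+\ell\Bigr).
\]
Adding the observations before $e$, and writing $I_p=\int_0^{r_e}W^p$, we get
\begin{equation}\label{eq:sums}
\sum_{t=0}^{k-1}X_t^p=n\,(I_p+o(1))+x^p\Bigl(\frac1{ph}+\ell\Bigr)(1+o(1)).
\end{equation}

\emph{Proof of \eqref{eq:Q}.} The vector $(\Delta X_t)_{t\le k}$ is the sum of $(u_t)$ and
$(hX_{t-1}\one\{\tau_e\le t\le\tau_f\})$. The first has norm $\sqrt{R_k}=O(1)$. By the geometric
sum with $p=2$, the second has squared norm asymptotic to $h^2x^2/(2h)$. Apply the triangle
inequality.

\emph{Proof of \eqref{eq:N}.} Since $|x|\to\infty$ and $hk\to\infty$, \eqref{eq:sums} gives
$\bar X=x(a+o(1))$, and \eqref{eq:Q} gives $Q=o(x^2)$. So \eqref{eq:identity} reads
$2N=x^2\bigl((1-a)^2-a^2+o(1)\bigr)$.

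\emph{Proof of \eqref{eq:D}.} Put $M=1/h+\ell$, so that $M^2/k=\ell a+o(M)$. Square
\eqref{eq:sums} with $p=1$ and divide by $k$. The cross term is $O(|x|M)=o(x^2M)$, so
\[
k\bar X^2=\frac{n^2}{k}I_1^2+x^2\ell a+o(n+x^2M).
\]
We may replace $n^2/k$ by $n/r_e$: the error is $o(n)$ if $k\le\kappa$, and $O(n)=o(x^2)$ if
$k>\kappa$. Subtracting from \eqref{eq:sums} with $p=2$, and using $J(r_e)=I_2-I_1^2/r_e$, gives
\[
D=nJ(r_e)+x^2\Bigl(\frac1{2h}+\ell(1-a)\Bigr)+o(n+x^2M).
\]
The remainder is negligible because $J(r_e)>0$ and $1-a\ge\tau_f/n\to r_f>0$. \qed

\subsection{Proof of Lemma~\ref{lem:orders}}

For $k\ge\kappa$ we have $|x|\ge|W(r_e)|\,n$. Thus $Q\sim hx^2/2$, and the term $nJ(r_e)$ in
\eqref{eq:D} is negligible. Lemma~\ref{lem:path} holds along every sequence of such $k$, hence
uniformly over them.

\emph{Part 1.} Here $\ell=a=0$, so $N\sim x^2/2$, $D\sim x^2/(2h)$ and $A\sim hk$. By
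\eqref{eq:var},
\[
k\widehat\sigma^2\le Q-\frac{N^2}{D}
=\min_\beta\sum_{t=1}^k\bigl(\Delta X_t-\beta(X_{t-1}-\bar X)\bigr)^2 .
\]
At $\beta=h$, the $t$-th residual is $h\bar X+u_t-hX_{t-1}\one\{t<\tau_e\}$. By \eqref{eq:sums},
$h\bar X\sim x/k$, so the constant part has norm asymptotic to $|x|/\sqrt k$. The rest has norm
$O(1+h\sqrt n)=o(|x|/\sqrt k)$. Hence $\widehat\sigma\le(1+o(1))|x|/k$, and \eqref{eq:stats}
gives $T\ge(1+o(1))k\sqrt{h/2}$.

\emph{Part 2.} Here $a\to1-r_f/r\in(0,1)$ and $D\sim x^2ka(1-a)$. The two terms subtracted in
\eqref{eq:var} are $O(x^2/n)=o(hx^2)$, so $k\widehat\sigma^2\sim hx^2/2$. Therefore
\[
A=\frac{1-2a+o(1)}{2a(1-a)},\qquad\sqrt h\,T=\frac{1-2a+o(1)}{\sqrt{2a(1-a)}} ,
\]
and it remains to substitute the limit of $a$. \qed

\subsection{Proofs of Theorems~\ref{thm:false}, \ref{thm:orig} and~\ref{thm:collapse}}

Work on a regular path with $n$ large. Under $H_0$, Appendix~\ref{app:null} shows that $S_k$ is
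bounded uniformly in $k\ge\tau_0$. It therefore never exceeds $b_k$, which proves
Theorem~\ref{thm:false}.

Under \eqref{eq:model}, the data before $\tau_e$ coincide with the null data, so
$\widehat\tau_e\ge\tau_e$. Part~1 of Lemma~\ref{lem:orders} gives $S_\kappa>b_\kappa$, so
$\widehat\tau_e\le\kappa$. This proves Theorem~\ref{thm:orig}.

The conditions on $d$ now give $\kappa\le\widehat\tau_e+d\le\tau_f$. By part~1 again,
$S_k>b'_k$ throughout $[\kappa,\tau_f]$, so $\widehat\tau_f\ge\tau_f$. If $r_f=1$, we are done.
Otherwise fix $r\in(r_f,1]$. Part~2 gives $S_{\lfloor nr\rfloor}=O(\lambda_n)$, which is below
$b'_{\lfloor nr\rfloor}$, so $\widehat\tau_f\le nr$. Letting $r\downarrow r_f$ proves
Theorem~\ref{thm:collapse}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{Part 1.} Work on a regular path and let $j=\widehat\tau_e\in[\tau_e,\kappa]$. We claim that
$g_j\to\infty$. Otherwise $X_0,\dots,X_j$ would be bounded along a subsequence, by
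Lemma~\ref{lem:path}. Then $N_j$ would be bounded above by \eqref{eq:identity}, while
$D_j\ge D_{\tau_0}\sim nJ(r_0)$. This contradicts $A_j>b_j\to\infty$.

So \eqref{eq:trajectory} applies uniformly for $j-1\le k\le\tau_f$, and gives
\[
A_k\sim\varphi_k:=\frac{k}{2nJ(r_e)/x_k^2+1/h}.
\]
The sequence $\varphi_k$ is increasing. Since $hd\to0$,
\[
1\le\frac{\varphi_{j+d}}{\varphi_{j-1}}\le\frac{j+d}{j-1}\,(1+h)^{2(d+1)}\to1 .
\]
Thus $A_{j+d}\sim A_{j-1}\le b_{j-1}$. In the first case of the theorem, it follows that
$A_{j+d}<b'_{j+d}$ for large $n$. Then $\widehat\tau_f=j+d$, and $\widehat r_f\to r_e$. In the
second case, use $A_k\ge(1+o(1))A_j$ and $A_j>b_j$ to get $A_k>b'_k$ throughout $[j,\tau_f]$.
Hence $\widehat\tau_f\ge\tau_f$, and the upper bound follows as in Theorem~\ref{thm:collapse}.

\emph{Part 2.} Suppose that $\widehat r_f\pto r_f$. Along a subsequence there is then a regular
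path on which $k=\widehat\tau_f$ satisfies $k/n\to r_f$. Eventually $\kappa\le k<n$, so $k$ is a
genuine crossing and $T_k<b'_k=O(h^{-1/2})$. On the other hand, $a_k\to0$, so
Lemma~\ref{lem:path} gives
\[
N_k\sim x_k^2/2,\qquad D_k=o(kx_k^2),\qquad k\widehat\sigma_k^2\le Q_k\sim hx_k^2/2 .
\]
By \eqref{eq:stats}, $\sqrt h\,T_k\to\infty$, which is a contradiction. \qed

\end{document}
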